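# On the Divergence of the Moment of Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment of a nonlinear stochastic system, introduced by Scarciotti and Teel, is a random function of the state of a signal generator. We determine how far it can be resolved by its power series. We consider analytic systems whose linearization has negative Lyapunov exponents, driven by linear norm-preserving generators. Without noise the series converges. With noise its growth is governed by the stability index $\mu$, the supremum of the $p$ for which the linearization is exponentially stable in $p$-th mean. We prove that the term of degree $k$ is almost surely at most $(k!)^{1/\mu+o(1)}$. Our main result is the matching lower bound. Fix any state matrices with $\mu<\infty$, an observable generator and a degree $d\ge2$. For almost every polynomial system of degree at most $d$ with these matrices, the series diverges almost surely, with Gevrey order exactly $1/\mu$. For inputs of size $\varepsilon$, truncated models reach the accuracy $\exp(-\varepsilon^{-\mu+o(1)})$ with high probability while the state is small. A scalar example shows that no method based on local data can improve this exponent.

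## I. Introduction

Model reduction by moment matching replaces a system with a smaller one that has the same steady-state response to a chosen signal generator. For nonlinear systems this response is described by a center manifold [2]. Scarciotti and Teel [1] extended the method to Itô equations. Assuming that the linearized system has negative Lyapunov exponents and the generator has zero exponents, they define the moment through the stochastic center manifold of Boxler [3], and use it as the output map of their models.

The moment is seldom available in closed form, so it is usually replaced by a polynomial, see [4], [5] for deterministic schemes. Recently [6] proposed the Taylor polynomial or formal series as the canonical representative of a deterministic moment. For stochastic equations, the existence, smoothness and finite-order approximation of center manifolds are studied in [3], [7], [8], and normal form expansions in [9], [10]. The analytic conjugacy theorems of [11] require Lyapunov exponents of one sign, which excludes a persistent generator. To our knowledge, the growth of the expansion with its order has not been determined.

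In this paper we determine it for analytic systems and linear norm-preserving generators. Let $M_k$ be the term of degree $k$ of the moment, and let $\mu$ be the stability index of the linearization. Theorem 1 shows that, almost surely,
$$\limsup_{k\to\infty}\frac{\log|M_k|}{k\log k}\le\frac1\mu .$$
Theorem 2 shows that, if $\mu<\infty$ and the generator is observable, equality holds for almost every polynomial system of degree at most $d$, $d\ge 2$, with the given state matrices. The dimension is arbitrary, and no positivity, commutativity or hypoellipticity is assumed. Thus arbitrarily weak multiplicative noise can destroy the convergence of the series. We then identify the largest useful truncation degree and the best accuracy available from local data. We also show that the steady-state assertion of [1, Theorem 2] needs an additional hypothesis.

The exponent has a heuristic explanation. During the last $T$ units of time, the noise has at some point amplified the state by about $T^{1/\mu}$. This burst contributes about $e^{-\lambda T}T^{k/\mu}$ to $M_k$, which is largest when $T$ is of order $k$. The difficulty is to rule out cancellations. We do so for a family of Riccati systems, by turning a bound on all the coefficients into a zero-free disc for an entire function.

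Several ingredients have earlier sources. The role of $\mu$ in power-law tails goes back to Kesten [12], and its role in nonlinear stability is studied in [13]. The closest precedent is the scalar Riccati equation of a diffusion in a random force field, whose explosion rate follows a power law with exponent $\mu$ [14]. Our resampling argument adapts the symmetrization used for random affine recursions [15]. Passing from a special family to almost every system through polynomial inequalities is an idea of Ilyashenko and Pérez-Marco, see [16].

Section II states the problem. Sections III and IV prove the upper and lower bounds. Section V treats reduced-order models, Section VI gives scalar examples and Section VII concludes. Elementary properties of $\mu$ are proved in the Appendix.

**Notation.** The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and induced norms, and $a\wedge b=\min(a,b)$. The process $W_t$ is a two-sided scalar Brownian motion, and $\mathcal F_t$ is generated by its increments before $t$. Stochastic integrals are in the sense of Itô. The positive constants $K,\lambda,\kappa,\gamma$ may change from line to line. They may depend on the system, the generator and fixed exponents, but not on times, thresholds, radii or the truncation degree $N$.

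## II. Problem formulation

Consider the system
$$dx_t=f(x_t,u_t)\,dt+g(x_t,u_t)\,dW_t,\qquad y_t=h(x_t),\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t,y_t\in\mathbb R$. The mappings $f,g,h$ are smooth, vanish at the origin and are real analytic near it. The input is produced by
$$d\omega_t=S\omega_t\,dt+J\omega_t\,dW_t,\qquad u_t=L\omega_t,\qquad\omega_t\in\mathbb R^\nu.\tag{2}$$
The *state matrices* are $A=\partial_xf(0,0)$ and $F=\partial_xg(0,0)$. Put $A_0=A-F^2/2$ and $S_0=S-J^2/2$. Let $\Phi_{t,s}$ be the transition matrix of $dx=Ax\,dt+Fx\,dW$, with $\Phi_{s,t}=\Phi_{t,s}^{-1}$ and $\Phi_t=\Phi_{t,0}$. Define $\Sigma_{t,s}$ and $\Sigma_t$ in the same way for (2).

The following assumptions hold throughout, except in Example 1.

**Assumption 1.** The Lyapunov exponents of $\Phi_t$ are negative.

**Assumption 2.** The matrices $S_0$ and $J$ are skew-symmetric, so that $\Sigma_{t,s}$ is orthogonal.

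Assumption 2 covers constants, sums of sinusoids and oscillators with phase noise. It is stronger than the zero-exponent condition of [1]. Example 1 shows that the weaker condition gives no factorial bound.

**Definition 1.** The *stability index* of $(A,F)$ is
$$\mu=\sup\{p>0:\ \mathbb E\|\Phi_t\|^p<1\text{ for some }t>0\}\in(0,\infty].$$

**Remark 1.** Since $\|\Phi_t\|^n\ge\det\Phi_t=\exp(t\operatorname{tr}A_0+W_t\operatorname{tr}F)$, the index is finite whenever $\operatorname{tr}F\ne0$. This includes the case in which $F$ is a nonzero multiple of a Hurwitz matrix $A$.

Let $\chi_t=\sum_{k\ge1}\chi_{k,t}$ be a formal power series in $\omega$, where $\chi_{k,t}$ is $\mathbb R^n$-valued, homogeneous of degree $k$ and $\mathcal F_t$-measurable. We call it a *formal solution* if, for every initial time $a$ in its domain, $x_t=\chi_t(\Sigma_{t,a}\omega)$ solves (1) degree by degree for $t\ge a$, with $u_t=L\Sigma_{t,a}\omega$. This is the invariance equation of [1, Theorem 2]. The equation of degree $k$ is linear, has homogeneous part $(A,F)$ and is forced by lower degrees. Hence formal solutions exist for all forward times. Let $\chi^s_t$ be the one with $\chi^s_s=0$.

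**Definition 2.** The *moment series* is $h\circ\chi_t=\sum_{k\ge1}M_{k,t}$, where $\chi_t=\lim_{s\to-\infty}\chi^s_t$, coefficientwise in probability.

Theorem 1 shows that the limit exists. It is the only stationary formal solution. Indeed, if two such solutions agree below degree $k$, their difference in degree $k$ satisfies $\Delta_t(\omega)=\Phi_{t,s}\Delta_s(\Sigma_{s,t}\omega)$, which tends to zero in probability as $s\to-\infty$. Thus $\chi_t$ is the Taylor series of any smooth, stationary, adapted solution of the invariance equation. Its linear term is the solution of the stochastic Sylvester equation of [1, Theorem 1].

Set
$$|M_k|=\max_{|\omega|\le1}|M_{k,0}(\omega)|,\qquad \rho_N=\max\{1,|M_1|,|M_2|^{1/2},\dots,|M_N|^{1/N}\}.$$
The series converges near the origin if and only if $\rho_N$ is bounded.

**Problem 1.** Determine the growth of $\rho_N$, and the accuracy of the models obtained by truncating the moment series.

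**Remark 2.** If $g\equiv0$ and $J=0$, the series converges. With $\hat f=f-Ax$, the map $\pi\mapsto\int_0^\infty e^{At}\hat f(\pi(e^{-St}\omega),Le^{-St}\omega)\,dt$ is then a contraction on small holomorphic functions on a small complex ball.

## III. An upper bound for the moment series

We regard a truncated formal solution as one process in a Euclidean space of polynomials. This calls for an estimate that does not depend on the dimension of that space.

### A. A perturbation estimate

The Lyapunov function used below is a regularized form of the one in [17, Chapter 6].

**Lemma 1.** Let $0<p<\mu$. There are $\kappa,\lambda,K>0$, depending only on $A,F,p$, with the following property. Let $\mathcal H$ be a Euclidean space, and let $x_t\in\mathcal H^n$ satisfy
$$dx_t=(Ax_t+v_t)\,dt+(Fx_t+w_t)\,dW_t .$$
Suppose that $\|v_t\|,\|w_t\|\le\kappa\|x_t\|+\beta$ before a stopping time $\tau$, where $\beta\ge0$ is constant. Then
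$$\mathbb E\big[\|x_{t\wedge\tau}\|^p\mid\mathcal F_0\big]\le K\big(\|x_0\|^p+(1+t)\beta^p\big),$$
$$\mathbb E\big[\|x_t\|^p1_{\tau>t}\mid\mathcal F_0\big]\le K\big(e^{-\lambda t}\|x_0\|^p+\beta^p\big).$$

*Proof:* It suffices to treat $\beta>0$. Put $\langle x\rangle=(\|x\|^2+\beta^2)^{1/2}$. By Lemma 7 in the Appendix there is $t_0>0$ with $2^p\,\mathbb E\|\Phi_{t_0}\|^p\le1/2$. Let
$$V(x)=\int_0^{t_0}\mathbb E\langle\Phi_tx\rangle^p\,dt .$$
Both $\Phi_t$ and $\Phi_t^{-1}$ have bounded moments of every order on $[0,t_0]$. Hence $V\ge K^{-1}\langle x\rangle^p$ and $\|D^iV\|\le K\langle x\rangle^{p-i}$ for $i=0,1,2$, with $K$ independent of $\mathcal H$ and $\beta$.

Along the unperturbed equation the drift of $V$ is
$$\mathbb E\langle\Phi_{t_0}x\rangle^p-\langle x\rangle^p\le-\tfrac12\langle x\rangle^p+2^p\beta^p .$$
For $\kappa\le1$ the perturbations add at most $K\langle x\rangle^{p-1}(\kappa\langle x\rangle+\beta)$. Separating the cases $\langle x\rangle\ge\beta/\kappa$ and $\beta\le\langle x\rangle<\beta/\kappa$ gives $\beta\langle x\rangle^{p-1}\le\kappa\langle x\rangle^p+K_\kappa\beta^p$. For small $\kappa$ the total drift is therefore at most $-\lambda V+K\beta^p$. Itô's formula for $V$ and $e^{\lambda t}V$, with localization and Fatou's lemma, gives the two bounds. $\square$

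### B. Growth of the coefficients

**Theorem 1.** The limit in Definition 2 exists and is a stationary formal solution. For every $0<p<\mu$,
$$\mathbb P(\rho_N>b)\le KNb^{-p}\qquad(N\ge1,\ b\ge1).\tag{3}$$
Consequently $\limsup_N\log\rho_N/\log N\le1/\mu$ almost surely.

*Proof:* For a homogeneous polynomial $P$, let $[P]$ be the Euclidean norm of its symmetric coefficient tensor. This norm is orthogonally invariant and dominates $\max_{|\omega|\le1}|P(\omega)|$. Since symmetrization is an orthogonal projection, $[PQ]\le[P][Q]$.

On series without constant term, truncated at degree $N$, put
$$\|P\|_r^2=\sum_{k\le N}k^2r^{2k}[P_k]^2 .$$
We have $k[(PQ)_k]\le\sum_{i+j=k}(i+j)[P_i][Q_j]$ and $\sum_kr^k[P_k]\le(\pi/\sqrt6)\|P\|_r$. Young's convolution inequality gives $\|PQ\|_r\le3\|P\|_r\|Q\|_r$, also for $N=\infty$.

By analyticity there is then $\delta\in(0,1/2]$, independent of $N$ and $r$, with the following properties on $\|x\|_r,\|u\|_r\le\delta$. The maps $f(x,u)-Ax$ and $g(x,u)-Fx$ are $\kappa$-Lipschitz in $x$, with $\kappa$ as in Lemma 1, and $K$-Lipschitz in $u$. Moreover $\|h(x)\|_r\le1$. We choose $\delta$ so that the same holds for real arguments. By Assumption 2, $\|u_t\|_r=|L|r$, and we take $r\le r_0=\delta/(1+|L|)$.

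Call a formal solution *$r$-confined* on an interval if $\|\chi_t\|_r<\delta$ there. Write $e_r(P)=\mathbb E[1\wedge\|P\|_r^p]$. For formal solutions $\chi$ and $\chi'$, Lemma 1 with $\beta=Kr$ and with $\beta=0$ gives
$$\mathbb P(\chi\text{ is not $r$-confined on }[a,a+T])+e_r(\chi_{a+T})\le K\big(e_r(\chi_a)+(1+T)r^p\big),\tag{4}$$
$$\mathbb E\big[\|\chi_{a+T}-\chi'_{a+T}\|_r^p;\ \text{both are $r$-confined}\big]\le Ke^{-\lambda T}e_r(\chi_a-\chi_a').\tag{5}$$

Fix $s<0$, and fix $m\ge1$ with $e^{-\lambda m}\le1/4$. Put $T_j=(jmN)\wedge|s|$ and $r_j=2^{-j/p}r$. Then $\chi_0^s=\sum_j\Delta_j$, where $\Delta_j=\chi_0^{-T_{j+1}}-\chi_0^{-T_j}$ and the sum runs over the $j\ge0$ with $T_j<|s|$. Let $G_j$ be the event that the two solutions in $\Delta_j$ are $r_j$-confined until time zero. By (4) and (5),
$$\mathbb P(G_j^c)\le K(j+1)Nr_j^p,\qquad \mathbb E\big[\|\Delta_j\|_{r_j}^p;G_j\big]\le K4^{-jN}(j+1)Nr_j^p .$$
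Since $\|\cdot\|_r^p\le2^{jN}\|\cdot\|_{r_j}^p$, we get $\mathbb E[\|\Delta_j\|_r^p;G_j]\le K4^{-j}(j+1)Nr^p$. For nonnegative numbers, $(\sum_ja_j)^p\le K\sum_j2^ja_j^p$. Summing over $j$ yields
$$e_r(\chi_0^s)\le KNr^p\quad\text{uniformly in }s.\tag{6}$$

Now fix $N$, let $s'<s$ with $|s|$ large, and take $r=|s|^{-2/p}$. By (4) and (6), both $\chi^s$ and $\chi^{s'}$ are $r$-confined on $[s,0]$, except with probability $K(N+|s|)/s^2$. By (5), the expectation of $\|\chi_0^s-\chi_0^{s'}\|_1^p$ on this event is at most $K|s|^{2N}e^{-\lambda|s|}$. Hence the limit exists in probability. It is stationary and satisfies (6). It is a formal solution because solutions of the triangular equations depend continuously on their initial data.

If $\|\chi_0\|_{1/b}<\delta$, then $\|h\circ\chi_0\|_{1/b}\le1$ and so $\rho_N\le b$. This proves (3) for $b\ge1/r_0$, and enlarging $K$ covers the other values. Finally, take $N=2^j$ and $b=N^{1/p+\eta}$ with $\eta>0$. The Borel–Cantelli lemma and the monotonicity of $\rho_N$ give the last claim. $\square$

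## IV. Divergence of the moment series

In this section $\mu<\infty$ and the generator is *observable*, meaning that $(L,S_0)$ is an observable pair.

Suppose that $f,g,h$ are polynomials of bounded degree, and collect their coefficients other than $A,F$ in a vector $\vartheta$. Then $\chi_{k,t}^s$ is a polynomial in $\vartheta$ of degree at most $2k-1$. This is clear for $k=1$. For $k\ge2$, a forcing term with $i$ state factors and $j$ input factors has $i+j\ge2$, and by induction its degree is at most $1+2(k-j)-i\le 2k-1$. Interpolation at finitely many values of $\vartheta$ carries this property to the limit. In particular,
$$M_{k,t}(\omega)\text{ is a random polynomial in }\vartheta\text{ of degree at most }2k.\tag{7}$$

### A. A family of Riccati systems

Consider
$$dx_t=(Ax_t+Bu_t+x_t\,c^\top x_t)\,dt+Fx_t\,dW_t .\tag{8}$$
Let $\theta=(B,c,\omega)$ range over the product of the three unit balls, and define the stationary process
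$$\varrho_N(t)=\max\Big\{1,\ \max_{k\le N}\sup_\theta|\chi_{k,t}(\omega)|^{1/k}\Big\}.$$
By (3) and interpolation, $\mathbb E\varrho_k(0)^p<\infty$ for each fixed $k$ and $p<\mu$.

Given $\theta$ and an initial time $a$, put
$$u_t=L\Sigma_{t,a}\omega,\qquad x_{k,t}=\chi_{k,t}(\Sigma_{t,a}\omega),\qquad \Theta_k[a,t]=\int_a^tc^\top x_{k,s}\,ds .$$
Changing the time at which $\omega$ is prescribed only rotates $\omega$, so it does not affect suprema over $\theta$. Introduce the formal series in one variable
$$x_t(z)=\sum_kx_{k,t}z^k,\qquad\zeta_t=\exp\Big(-\sum_k\Theta_k[a,t]z^k\Big),\qquad\xi_t=\zeta_tx_t(z).$$
The product rule shows that they satisfy the linear equations
$$d\xi_t=(A\xi_t+zBu_t\zeta_t)\,dt+F\xi_t\,dW_t,\qquad d\zeta_t=-c^\top\xi_t\,dt .\tag{9}$$

The next result says that bounds on many coefficients at two times control the low-degree coefficients integrated between those times.

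**Lemma 2.** For $T\ge1$ there is a random variable $\Xi_T\ge0$, with $\mathbb E\,\Xi_T\le KT$, such that the following holds. If $N\ge4$, $\Xi_T\le N/4$ and $\varrho_N(0),\varrho_N(T)\le b$, then
$$\sup_\theta|\Theta_k[0,T]|\le N(4b)^k\qquad(k\le N).$$

*Proof:* Let $D_i=\sup_{s,t\in[i,i+1]}\|\Phi_{t,s}\|$. On $[i,i+1]$, in the variables $(\Phi_{i,t}\xi_t,\zeta_t)$, system (9) is an ordinary linear equation. For $|z|\le1$ its coefficients are bounded by $KD_i$. Hence the transition matrix $\mathcal T(z)$ of (9) over $[0,T]$ is entire in $z$, and
$$\|\mathcal T(z)^{\pm1}\|\le e^{\Xi_T}\quad(|z|\le1),\qquad\Xi_T=K\sum_{0\le i<T}D_i,$$
for every $\theta$.

Let $P_0$ and $P_T$ be the truncations of $x_0(z)$ and $x_T(z)$ at degree $N$. Both have norm at most one for $|z|\le1/(2b)$. Put $(\hat\xi,\hat\zeta)=\mathcal T(z)(P_0,1)$. This pair agrees with $(\xi_T,\zeta_T)$ up to degree $N$. Thus $\hat\xi-\hat\zeta P_T$ vanishes to order $N+1$ at zero, and it is bounded by $2e^{\Xi_T}$ on that disc. Schwarz's lemma gives
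$$|\hat\xi-\hat\zeta P_T|\le2^{-N}e^{\Xi_T}<e^{-\Xi_T}\le|(\hat\xi,\hat\zeta)|\qquad\text{for }|z|\le1/(4b).$$
Therefore $\hat\zeta$ has no zero in this smaller disc.

The function $\log\hat\zeta$ is then holomorphic there, vanishes at zero and has real part at most $\Xi_T+1$. By Carathéodory's inequality, its $k$-th coefficient has modulus at most $2(\Xi_T+1)(4b)^k\le N(4b)^k$. For $k\le N$ that coefficient is $-\Theta_k[0,T]$. $\square$

### B. The contribution of a burst

We now show that $\Theta_k[0,T]$ is large for a fixed even $k$. Constants may depend on this $k$. For a block $[a,a+\ell]$ with $\ell\ge1$, define
$$\mathcal I=\iint_{a\le s\le t\le a+\ell}c^\top\Phi_{t,s}Bu_s\,ds\,dt,\qquad H=1+\int_a^\infty\|\Phi_{t,a}\|\,dt,$$
$$\Gamma=\max\{\|\Phi_{t_2,s_2}\|\,\|\Phi_{t_1,s_1}\|:\ a\le s_1\le t_1\le s_2\le t_2\le a+\ell\},\qquad\varrho=\varrho_k(a).$$

**Lemma 3.** Let $k$ be even and $U=H\varrho+\ell^2(\Gamma\varrho)^{1-1/k}$. For every $\theta$,
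$$\Theta_k[a,a+\ell]\ge\frac{\mathcal I^k}{2k}-KU^k .\tag{10}$$
Moreover, $\mathbb E(H\varrho)^p\le K$ and $\mathbb E(\Gamma\varrho)^p\le K\ell^4$ for $0<p<\mu$.

*Proof:* By (9), the coefficients of $\zeta_t$ satisfy $\zeta_{0,t}=1$ and
$$\zeta_{j,t}=-\int_a^tc^\top\Phi_{s,a}x_{j,a}\,ds-\iint_{a\le s\le s'\le t}c^\top\Phi_{s',s}Bu_s\,\zeta_{j-1,s}\,ds\,ds' .$$
For $j\le k$ the first term is bounded by $H\varrho^j$. In particular, $|\zeta_{1,a+\ell}+\mathcal I|\le U$.

For $2\le j\le k$, iterate the recursion in the second term. Each resulting integral has at most $2j$ time variables and at most one factor $x_{i,a}$, with $i\le j-1$. It has at most $j$ transition matrices, over non-overlapping intervals. Grouping them in pairs bounds the product of their norms by $\Gamma^{\lceil j/2\rceil}\le\Gamma^{j-1}$. Hence
$$|\zeta_{j,a+\ell}|\le H\varrho^j+K\ell^{2j}(\Gamma\varrho)^{j-1}\le KU^j .$$
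The coefficient of $z^k$ in $-\log\zeta_{a+\ell}$ therefore differs from $\mathcal I^k/k$ by at most $K\sum_{i=1}^kU^i|\mathcal I|^{k-i}$. Young's inequality gives (10).

The variable $\varrho$ is independent of $(H,\Gamma)$, and $\mathbb EH^p<\infty$ by Lemma 7. To bound $\Gamma$, take $a=0$. Then $\Gamma\le D^4\Gamma'$, where $D=\max_{0\le i<\ell}D_i$ and $\Gamma'$ is the maximum defining $\Gamma$ restricted to integer times. For $p<p'<\mu$, independence gives $\mathbb E\Gamma'^{\,p'}\le K\ell^4$. Each fixed moment of $D$ is at most $K\ell$. Hölder's inequality gives $\mathbb E\Gamma^p\le K\ell^4$. $\square$

Next we show that a large value of $\|\Phi_{t,s}\|$ survives the two integrations in $\mathcal I$. Call $(A,F)$ *irreducible* if the two matrices have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Define the random matrices
$$Y=\int_0^\infty\Phi_t\,dt,\qquad Z(\omega)=\int_{-\infty}^0(L\Sigma_s\omega)\,\Phi_{0,s}\,ds .$$
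The integrals converge absolutely by Lemma 7, and $Z$ is linear in $\omega$.

**Lemma 4.** Let $(A,F)$ be irreducible. Let $Y',Z'$ be copies of $Y,Z$, with all four independent. For every matrix $\Psi\ne0$, the map $(Y-Y')\Psi(Z-Z')(\cdot)$ is nonzero with positive probability.

*Proof:* It suffices to show that, for $v\ne0$, neither $Yv$ nor $v^\top Z(\cdot)$ is almost surely constant. Indeed, $\Psi(Z-Z')$ then has a nonzero column with positive probability, and we may condition on that column. Note also that a subspace which is almost surely invariant under each $\Phi_t$ is invariant under $A$ and $F$, as one sees by identifying drift and diffusion.

Let $\mathcal V$ be the subspace of the $v$ for which $Yv$ is constant. We have $Y=\int_0^t\Phi_s\,ds+\tilde Y\Phi_t$, where $\tilde Y$ is a copy of $Y$ independent of $\mathcal F_t$. Conditioning on $\mathcal F_t$ gives $\Phi_t\mathcal V\subset\mathcal V$. If $\mathcal V\neq\{0\}$, irreducibility makes $Y$ deterministic. Differentiating the same identity then gives $I+YA=0$ and $YF=0$. Thus $F=0$, which contradicts $\mu<\infty$.

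Let $\mathcal V'$ be the subspace of the $v$ for which $v^\top Z(\cdot)$ is constant. The time shift $Z_t$ of $Z$ has the same law as $Z$ and satisfies
$$Z_t(\Sigma_t\omega)=\Phi_tZ(\omega)+\int_0^t(L\Sigma_s\omega)\Phi_{t,s}\,ds .$$
Conditioning on the increments in $[0,t]$ gives $\Phi_t^\top\mathcal V'\subset\mathcal V'$, so the orthogonal complement of $\mathcal V'$ is invariant. If $\mathcal V'\ne\{0\}$, then $Z$ is deterministic, and differentiation gives
$$Z(J\omega)=FZ(\omega),\qquad Z(S_0\omega)=A_0Z(\omega)+(L\omega)I .$$
Extend $Z$ to complex vectors and let $S_0\omega=\sigma\omega$, $\omega\ne0$. Then $(\sigma I-A_0)Z(\omega)=(L\omega)I$, and $L\omega\ne0$ by observability. Thus $Z(\omega)$ is invertible and commutes with $A_0$. These eigenvectors span $\mathbb C^\nu$, so every value of $Z$ commutes with $A_0$, and so does $F=Z(J\omega)Z(\omega)^{-1}$.

Moreover, $e^{Fw}=Z(e^{Jw}\omega)Z(\omega)^{-1}$ is bounded for $w\in\mathbb R$. Hence the norm of $\Phi_t=e^{A_0t}e^{FW_t}$ is within constant factors of $\|e^{A_0t}\|$. Assumption 1 now forces $\mu=\infty$, again a contradiction. $\square$

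**Lemma 5.** Let $(A,F)$ be irreducible and $\mathcal I^*=\sup_\theta|\mathcal I|$. There is $\kappa>0$ such that, for large $b$ and $\log^2b\le\ell\le b^{\mu/2}$,
$$\mathbb P(\mathcal I^*\ge\kappa b)\ge\kappa\,\ell\,b^{-\mu}/\log b .$$

*Proof:* The expectation of $1\wedge\max_{|\omega|\le1}\|(Y-Y')\Psi(Z-Z')(\omega)\|$ is continuous in $\Psi$. By Lemma 4 it has a positive minimum on $\|\Psi\|=1$. By dominated convergence it changes little, uniformly in $\Psi$, when the integrals are cut off at sufficiently long horizons. Hence there is $\kappa_0>0$ such that, for all such horizons and all $\Psi$,
$$\mathbb P\Big(\max_{|\omega|\le1}\|(Y-Y')\Psi(Z-Z')(\omega)\|\ge\kappa_0\|\Psi\|\Big)\ge\kappa_0 .\tag{11}$$

Take the block $[0,\ell]$ and let $w=K_0\log b$, with $K_0$ from Lemma 7. The middle third of the block contains $m\ge\ell/(4w)$ non-overlapping windows $[a_i,a_i+w]$. Let $E_i$ be the event that $\|\Phi_{t,a_i}\|$ reaches $b$ in the $i$-th window. These events are independent. By Lemma 7 their common probability $p_b$ satisfies $b^{-\mu}/2\le p_b\le Kb^{-3\mu/4}$.

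On $E_i$, let $\tau$ be the first hitting time, and prescribe $\omega$ at time $a_i$. Condition on $\tau$ and the increments in $[a_i,\tau]$. The increments before $a_i$ and after $\tau$ remain independent Brownian pieces. The pairs $s<a_i$, $t>\tau$ contribute $c^\top Y\Phi_{\tau,a_i}Z(\omega)B$ to $\mathcal I$, where $Y$ and $Z$ are copies cut off at horizons of at least $\ell/3$. The contribution of every other pair depends on at most one of the two outer pieces.

Resample each outer piece independently, and form the alternating sum of the four resulting values of $\mathcal I$. It equals $c^\top(Y-Y')\Phi_{\tau,a_i}(Z-Z')(\omega)B$. The four values have the same conditional law, so (11) gives
$$\mathbb P\big(E_i\cap\{\mathcal I^*\ge\kappa_0b/4\}\big)\ge\kappa_0p_b/4 .$$
By Bonferroni's inequality, $\mathbb P(\mathcal I^*\ge\kappa_0b/4)\ge\kappa_0mp_b/4-(mp_b)^2$. Since $mp_b\le Kb^{-\mu/4}\to0$, the claim follows. $\square$

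**Lemma 6.** Let $(A,F)$ be irreducible and let $k>\mu+1$ be even. There is $\gamma>0$ such that, for large $T$,
$$\mathbb P\Big(\sup_\theta\Theta_k[0,T]<T^{k/\mu-1}\Big)\le T^{-\gamma}.$$

*Proof:* Choose $\eta\in(0,1/4)$ small, with $k\eta<4\mu$, and then $p<\mu$ close to $\mu$, so that
$$\max\Big\{\frac{k(1-\eta/2)}p,\ \ 2k\eta+\frac{(k-1)(1+4\eta)}p\Big\}<\frac{k(1-\eta/4)}\mu .\tag{12}$$
Divide $[0,T]$ into $\lceil T^{1-\eta}\rceil$ equal blocks, of length $\ell\sim T^\eta$, and put $b=T^{(1-\eta/4)/\mu}$. The variables $\mathcal I^*$ of different blocks are independent. By Lemma 5, one of them is at least $\kappa b$, except with probability $\exp(-\kappa T^{\eta/4}/\log b)$.

By Lemma 3 and Markov's inequality, the sums over the blocks satisfy
$$\sum(H\varrho)^p\le T^{1-\eta/2},\qquad\sum(\Gamma\varrho)^p\le T^{1+4\eta},$$
except with probability $KT^{-\eta/2}$. Since $k-1\ge p$, these bounds and (12) imply $\sum U^k=o(b^k)$.

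Choose $\theta$ so that $|\mathcal I|\ge\kappa b$ in one block, transport $\omega$ to the other blocks by $\Sigma$, and add the inequalities (10). Every $\mathcal I^k$ is nonnegative, so $\Theta_k[0,T]\ge(\kappa b)^k/(2k)-o(b^k)$. This exceeds $T^{k/\mu-1}$ for large $T$. $\square$

### C. Almost every polynomial system

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\mu<\infty$, and let $(L,S_0)$ be observable. Fix $d\ge2$. For Lebesgue almost every triple $(f,g,h)$ of polynomials of degree at most $d$ that vanish at the origin and have state matrices $(A,F)$, almost surely
$$\lim_{N\to\infty}\frac{\log\rho_N}{\log N}=\limsup_{k\to\infty}\frac{\log|M_k|}{k\log k}=\frac1\mu .\tag{13}$$
In particular, the moment series has zero radius of convergence.

*Proof:* Fix $0<\alpha<1/\mu$. We first prove that the Riccati family satisfies
$$\mathbb P(\varrho_N(0)\le N^\alpha)\le KN^{-\gamma}.\tag{14}$$

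In a suitable orthonormal basis, $(A,F)$ is block triangular with irreducible diagonal blocks. By Lemma 7 one of them has index $\mu$. If $B$ and $c$ are supported on its coordinates, those coordinates of $x_t$ solve (8) for that block. It therefore suffices to prove (14) for irreducible $(A,F)$.

Choose $\eta>0$ with $(1-2\eta)/\mu>\alpha$. Then choose an even $k>\mu+1$ such that
$$(1-2\eta)(k/\mu-1)>1+\alpha k .$$
Let $N$ be large and $N^{1-2\eta}\le T\le N^{1-\eta}$. Suppose that $\varrho_N(0)$ and $\varrho_N(T)$ are both at most $N^\alpha$. By Lemma 2, either $\Xi_T>N/4$ or
$$\sup_\theta\Theta_k[0,T]\le4^kN^{1+\alpha k}<T^{k/\mu-1}.$$
By Markov's inequality and Lemma 6, these alternatives have total probability at most $KN^{-\gamma}$.

Consider the $m=\lfloor N^\eta\rfloor$ times $iN^{1-2\eta}$, $0\le i<m$. Let $\mathcal N$ count those at which $\varrho_N\le N^\alpha$. Stationarity gives
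$$m^2\,\mathbb P(\varrho_N(0)\le N^\alpha)^2=(\mathbb E\mathcal N)^2\le\mathbb E\mathcal N^2\le m+Km^2N^{-\gamma}.$$
This proves (14), with a smaller $\gamma$.

We next use the Brudnyi–Ganzburg inequality [18]. If $\mathcal Q\subset\mathbb R^{d_*}$ is a convex body, $\mathcal E\subset\mathcal Q$ has positive measure and $P$ is a real polynomial of degree at most $j$, then
$$\sup_{\mathcal Q}|P|\le\big(4d_*\operatorname{vol}\mathcal Q/\operatorname{vol}\mathcal E\big)^j\sup_{\mathcal E}|P| .$$
Let $d_*$ be the dimension of $\vartheta$ and take $\mathcal Q=[-R,R]^{d_*}$, with $R\ge1$. This cube contains all the systems (8) with $|B|,|c|\le1$ and a linear output of norm at most one. On the event $\varrho_N(0)>N^\alpha$, there are thus $k\le N$ and $|\omega|\le1$ with $\sup_{\vartheta\in\mathcal Q}|M_{k,0}(\omega)|>N^{\alpha k}$.

Let $0<\alpha'<\alpha$ and $\mathcal E=\{\vartheta\in\mathcal Q:\rho_N\le N^{\alpha'}\}$. On the same event, (7) and the inequality above give
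$$\operatorname{vol}\mathcal E/\operatorname{vol}\mathcal Q\le4d_*N^{-(\alpha-\alpha')/2}.$$
Take $\vartheta$ uniform on $\mathcal Q$ and independent of $W$. Then $\rho_N\le N^{\alpha'}$ has probability at most $KN^{-\gamma}+4d_*N^{-(\alpha-\alpha')/2}$, which is summable along $N=2^j$. The Borel–Cantelli lemma, monotonicity and Fubini's theorem give $\liminf\log\rho_N/\log N\ge\alpha'$ almost surely, for almost every $\vartheta\in\mathcal Q$.

Let $\alpha'\uparrow1/\mu$ and $R\to\infty$ along sequences. Together with Theorem 1, this gives the limit in (13). The limit superior follows because $|M_N|\le\rho_N^N$, while for large $N$ we have $\rho_N=|M_k|^{1/k}$ with an index $k\le N$ that tends to infinity. $\square$

**Remark 3.** The same proof applies within the smaller family in which $f$ is quadratic, $g=Fx$ and $h$ is linear.

## V. Reduced-order models

For the generator (2), truncating the output map in [1, Proposition 1] gives the models
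$$d\tilde x_t=\big((S-\tilde BL)\tilde x_t+\tilde Bu_t\big)dt+\big((J-\tilde GL)\tilde x_t+\tilde Gu_t\big)dW_t,\qquad\tilde y_t=\sum_{k\le N}M_{k,t}(\tilde x_t).\tag{15}$$
We start the model at its steady state $\tilde x_0=\omega_0$, so that $\tilde x_t=\omega_t$. If the solution of (1) explodes, we regard $|x_t|$ and the output error as infinite from then on.

**Proposition 1.**

(a) Let $0<p<\mu$, $|\omega_0|\le\varepsilon$ and $t\ge N\ge1$. Then
$$\mathbb P\big(|y_t-\tilde y_t|>e^{-\lambda N}\big)\le K\big(\mathbb E[1\wedge|x_{t-N}|^p]+N\varepsilon^p+e^{-\lambda N}\big).$$
For deterministic $x_0$, the expectation on the right is at most $K(|x_0|^p+t\varepsilon^p)$.

(b) Suppose that $\mu<\infty$ and (13) holds. For every $q>\mu$, almost surely,
$$\lim_{\varepsilon\to0}\ \inf_{N\ge\varepsilon^{-q}}\ \max_{|\omega|\le\varepsilon}\Big|\sum_{k\le N}M_{k,0}(\omega)\Big|=\infty .$$

*Proof:* (a) We use the notation of the proof of Theorem 1, and may assume $r=2\varepsilon\le r_0$. Apply (4), (6) and Lemma 1 with $\mathcal H=\mathbb R$. They show that, on $[t-N,t]$, the series $\chi$ is $r$-confined and $|x_s|<\delta$, except with probability $K(\mathbb E[1\wedge|x_{t-N}|^p]+N\varepsilon^p)$. Lemma 1 also gives the stated bound on the expectation.

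Put $\hat x_s=\sum_{k\le N}\chi_{k,s}(\omega_s)$. Any untruncated series satisfies $|\sum_{k>j}P_k(\omega)|\le2^{-j}\|P\|_r$ for $|\omega|\le\varepsilon$. While $\chi$ is confined, it follows that $|\hat x_s|<\delta$ and $|h(\hat x_s)-\tilde y_s|\le2^{-N}$. It also follows that $\hat x$ solves (1) up to drift and diffusion residuals of size $K2^{-N}$.

Apply Lemma 1 to $x-\hat x$, with $\beta=K2^{-N}$, until the first time that either confinement fails. The expectation of $|y_t-\tilde y_t|^p$ on the confinement event is then at most $Ke^{-\lambda N}$. Markov's inequality gives the claim with a smaller $\lambda$.

(b) A polynomial of degree $N$ satisfies Bernstein's bound $|P(z)|\le e^{N|z|}\max_{[-1,1]}|P|$. By Cauchy's estimate on $|z|=k/N$, its $k$-th coefficient is at most $(eN/k)^k\max_{[-1,1]}|P|$.

Let $k\le N$ attain the maximum defining $\rho_N$. Then $\rho_k=\rho_N$, so (13) gives $k=N^{1-o(1)}$. Restrict the sum to a line on which $|M_k|$ is attained. Its maximum on $|\omega|\le\varepsilon$ is at least
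$$\Big(\frac{\varepsilon\rho_Nk}{eN}\Big)^k\ge\big(N^{1/\mu-1/q-o(1)}\big)^k\to\infty.\qquad\square$$

For the systems of Theorem 2, the largest useful degree is therefore $\varepsilon^{-\mu+o(1)}$. For each $p<\mu$, the degree $\lceil\varepsilon^{-p}\rceil$ gives an error of at most $\exp(-\lambda\varepsilon^{-p})$ with probability tending to one, provided $x_{t-N}\to0$ in probability. This follows from (a) with an exponent between $p$ and $\mu$. Beyond the threshold, the output map itself becomes unbounded.

## VI. Scalar examples

One might hope to do better by resumming the series, or by using all the values of $f,g,h$ near the origin. The next result excludes this in general. For any $\mu\in(0,\infty)$ consider
$$dx_t=\big((1-\mu)x_t+\varphi(x_t)+u_t\big)dt+\sqrt2\,x_t\,dW_t,\qquad y_t=x_t,\qquad u_t\equiv\varepsilon>0,\tag{16}$$
with $\varphi(0)=\varphi'(0)=0$. Here $\Phi_t=e^{-\mu t+\sqrt2W_t}$ and $\mathbb E\Phi_t^p=e^{p(p-\mu)t}$, so the index is $\mu$.

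**Proposition 2.**

(a) Let $\varphi$ be smooth and zero on $(-\infty,1]$, with $0\le\varphi'\le\mu/2$ and $\varphi(2)>0$. Let $y^\circ_t$ be the output when $\varphi$ is replaced by zero, and start both systems at zero. For every $q>\mu$,
$$\lim_{\varepsilon\to0}\ \inf_{t\ge\varepsilon^{-q}}\mathbb P\big(y_t-y^\circ_t\ge\exp(-\varepsilon^{-q})\big)=1 .$$

(b) Let $\varphi(x)=x^2$. Almost surely, the solution explodes in finite time for every $\varepsilon>0$ and every $x_0$.

*Proof:* In both cases $\varphi\ge0$, and until explosion
$$x_t=\Phi_tx_0+\int_0^t\Phi_{t,s}\big(\varepsilon+\varphi(x_s)\big)ds .\tag{17}$$
Let $\varepsilon\le1$ and $w=2+K_0\log(8/\varepsilon)$. Say that $[a,a+w]$ contains a *burst* if:

- $\Phi_{a+1,s}\ge1/2$ for $s\in[a,a+1]$;
- $\Phi_{t,a+1}$, $t\ge a+1$, first reaches $8/\varepsilon$ at a time $\tau\le a+w-1$;
- $\Phi_{s,\tau}\ge1/2$ for $s\in[\tau,\tau+1]$.

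By Lemma 7 and the strong Markov property, this event has probability at least $\kappa\varepsilon^\mu$, independently for disjoint windows. At a burst, (17) gives $x_\tau\ge4+\Phi_\tau x_0$.

(a) Put $T=\varepsilon^{-q'}$, with $\mu<q'<q$. With probability tending to one, uniformly in $t$, the interval $[t-T,t]$ contains a burst and $\Phi_{t,s}\ge e^{-2\mu T}$ throughout it. Then $x_s\ge2$ on $[\tau,\tau+1]$. By (17), $y_t-y_t^\circ\ge\varphi(2)e^{-2\mu T}$, which exceeds $\exp(-\varepsilon^{-q})$ for small $\varepsilon$.

(b) Bursts occur infinitely often and $\Phi_t\to0$. A solution that has not exploded therefore has $x_\tau\ge3$ at some burst. On $[\tau,\tau+1]$ the function $v_s=x_s/\Phi_{s,\tau}$ satisfies $\dot v\ge v^2/2$, so it explodes within time $2/3$. A burst for one $\varepsilon$ also serves for every larger input, so countably many values of $\varepsilon$ suffice. $\square$

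Both systems in (a) forget their initial state, since two solutions differ by at most $e^{\mu t/2}\Phi_t|x_0-x_0'|$. They coincide on $|x|\le1$, so a model built from these local data is the same for both. With probability tending to one, it errs by at least $\frac12\exp(-\varepsilon^{-q})$ on one of them.

Conversely, $0\le x_t\le\varepsilon\int_0^te^{\mu(t-s)/2}\Phi_{t,s}\,ds$, which tends to zero in probability as $\varepsilon\to0$, uniformly in $t$. Hence Proposition 1(a) applies at all these times. The best local accuracy for this pair of systems is exactly $\exp(-\varepsilon^{-\mu+o(1)})$.

**Remark 4.** The explosion in (b) is the mechanism behind the calculation in [14]. We include it because this system satisfies the hypotheses of [1, Theorem 2], and for $\mu>2$ its linearization is even mean-square stable. Nevertheless, it has no steady state for any positive constant input. The steady-state assertion of that theorem therefore requires a further hypothesis. The linear results of [1] are not affected.

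**Example 1.** Consider $\dot x=-x+x^2+u$, $y=x$, for which $\mu=\infty$. Let $d\omega_t=\frac12\omega_t\,dt+\omega_t\,dW_t$ and $u_t=\omega_t$. Then $\Sigma_t=e^{W_t}$ has Lyapunov exponent zero, but Assumption 2 fails.

The coefficients of $\chi_0^s$ are nonnegative and increase with the input. As $s\to-\infty$ they converge to finite limits, because $W_t=o(|t|)$. For $j\ge1$, retain only the input on $[-j-1,-j]$, and let $m_j$ be the minimum of $e^{W_t}$ there. The linear coefficient at time $-j$ is at least $m_j/2$. The unforced flow from $-j$ to zero is $x\mapsto e^{-j}x/(1-(1-e^{-j})x)$. Hence $|M_k|\ge e^{-j}(m_j/4)^k$.

The law of the iterated logarithm gives $\limsup_jj^{-1/2}\log m_j=\infty$. Taking $k=\lceil\sqrt j\rceil$, we obtain $\limsup_kk^{-2}\log|M_k|=\infty$ almost surely. No power of $k!$ bounds these coefficients.

## VII. Conclusions

For analytic systems with negative Lyapunov exponents and linear norm-preserving generators, the moment series has Gevrey order at most $1/\mu$. When $\mu$ is finite and the generator is observable, almost every nonlinear polynomial system with the given state matrices attains this order. The same index fixes the largest useful truncation degree and, in the worst case, the accuracy available from local data. These exponents are determined up to $o(1)$. The limiting law of $\rho_N$, and the exact growth for other generators with zero Lyapunov exponents, remain open.

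## Appendix

The following facts are of a standard kind, see [13], [17]. We prove them because we assume no nondegeneracy.

**Lemma 7.** Under Assumption 1, $\mu>0$ and the following hold.

(a) For $0<p<\mu$, $\mathbb E\|\Phi_t\|^p\le Ke^{-\lambda t}$ for $t\ge0$. The variables $\sup_{t\ge0}\|\Phi_t\|$, $\int_0^\infty\|\Phi_t\|\,dt$ and $\int_{-\infty}^0\|\Phi_{0,s}\|\,ds$ have finite $p$-th moments.

(b) If $\mu<\infty$, there is $K_0$ such that $\mathbb P(\max_{0\le t\le K_0\log b}\|\Phi_t\|\ge b)\ge b^{-\mu}/2$ for all $b\ge2$.

(c) The index of a block triangular pair is the least index of its diagonal blocks.

*Proof:* The variables $D_i=\sup_{s,t\in[i,i+1]}\|\Phi_{t,s}\|$ have moments of every order, since $\Phi_t$ and its inverse solve linear equations. By the Furstenberg–Kesten theorem, $\mathbb E\log\|\Phi_t\|<0$ for some $t$. Hence $\mathbb E\|\Phi_t\|^p<1$ for small $p>0$.

(a) By Jensen's inequality, every $p<\mu$ is admissible in Definition 1. Submultiplicativity and independence give the exponential decay. The other claims follow by splitting time into unit intervals and using $(\sum_ia_i)^p\le K\sum_ie^{\lambda i/2}a_i^p$.

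(b) Let $\psi(b)=\mathbb P(\sup_{t\ge0}\|\Phi_t\|\ge b)$. Continuity and the strong Markov property give $\psi(b^j)\le\psi(b)^j$. If $\psi(b)<b^{-\mu}$ for some $b>1$, then $\sup_t\|\Phi_t\|$ has a finite moment of some order $q>\mu$. Dominated convergence gives $\mathbb E\|\Phi_t\|^q\to0$, a contradiction. Thus $\psi(b)\ge b^{-\mu}$. By (a), $\mathbb P(\sup_{t\ge w}\|\Phi_t\|\ge1)\le Ke^{-\lambda w}$. This is at most $b^{-\mu}/2$ for $w=K_0\log b$ with $K_0$ large.

(c) The diagonal blocks $\Phi_t^{ii}$ satisfy $\|\Phi_t^{ii}\|\le\|\Phi_t\|$, so their indices are at least $\mu$. If they all exceed $p$, choose $t$ with $\sum_i\mathbb E\|\Phi_t^{ii}\|^p<1$. A constant block scaling makes the off-diagonal blocks arbitrarily small. By dominated convergence, $\mathbb E\|\Phi_t\|^p<1$ in suitably scaled coordinates. By (a) the index does not depend on the coordinates, so $p\le\mu$. $\square$
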